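# The limit of the trade-off between gain and branching in decision tree boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the choice of the number of branches can speed up top-down decision tree boosting for two classes. We assume that the branching functions have at most $k\le\infty$ branches, that they are closed under merging branches, and that on every distribution one of them removes a fraction $\gamma$ of the square-root entropy. Put $\kappa=\min\{k,\ln(1/\gamma)\}$. With the square-root criterion and $\kappa\to\infty$, the worst-case exponent of the training error, as a power of the number of leaves, is $\Theta(\gamma/\kappa)$ for the binary algorithm. It is $(1+o(1))\gamma/\ln\kappa$ for the multi-way algorithm analyzed by Hatano. We show that a different trade-off curve triples the latter exponent. We also construct instances on which the factor 3 cannot be exceeded by any tree in which each split maximizes the gain among functions with at most as many branches.

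## 1 Introduction

Top-down learners such as CART [2] and C4.5 [9] grow a tree by repeatedly splitting a leaf. Kearns and Mansour [6] explained this process as boosting, and Takimoto and Maruoka [10] restated it in terms of pseudo-entropies. Mansour and McAllester [7] let splits with different numbers of branches compete, dividing the gain of a $K$-way split by $\lceil\log K\rceil$. Hatano [3] simplified their conditions and their analysis. His theorem says that if the *binary* functions have advantage $\gamma$, then $s$ leaves give training error at most $s^{-\gamma}$.

This theorem shows that multi-way splits preserve the binary guarantee. It leaves open how much they can improve it, and whether $\lceil\log K\rceil$ is the best price for them. To compare the algorithms fairly, we let the advantage $\gamma$ come from functions with up to $k$ branches, and we allow the learner to merge branches. The binary algorithm can then use every two-way grouping of the values of an attribute, as CART does.

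Let $\kappa=\min\{k,\ln(1/\gamma)\}$. For the square-root criterion of Kearns and Mansour, and as $\kappa\to\infty$, we obtain the following worst-case exponents $\beta$ in the error rate $s^{-\beta}$. Each entry is both an upper and a lower bound.

| Choice of the split | Exponent |
|---|---|
| best binary split | $\Theta(\gamma/\kappa)$ |
| best gain per $\lceil\log K\rceil$ [7, 3] | $(1+o(1))\,\gamma/\ln\kappa$ |
| best split with at most $K$ branches, under the best rule for choosing $K$ | $(3+o(1))\,\gamma/\ln\kappa$ |

Our main result is the last line. Its negative half holds for all trees built from such splits. It therefore covers every non-decreasing trade-off curve, every upper limit on the acceptable $K$, every order of expanding leaves, and subsequent pruning. Its positive half only changes the curve in Hatano's algorithm. For a small target error, this replaces the worst-case number of leaves by roughly its cube root. The results are asymptotic, and we claim no practical improvement.

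The closest other work concerns a single merging step. Bhatt, Nazer, Ordentlich and Polyanskiy [1] showed that $O(\log(1/I))$ quantization levels retain a constant fraction of a mutual information $I$ about a bit, and that this many can be necessary. Pensia, Jog and Loh [8] and Kazemi, Pensia and Jog [5] treated the Hellinger and other divergences. Inserting these results into Hatano's theorem gives the exponent $\Omega(\gamma/\kappa)$. They count the branches that are needed, but the growth of a tree also depends on how evenly those branches share the weight. We show that gain maximization can force the weight to be spread evenly over $\kappa^{1/3-o(1)}$ branches, and that this is essentially the worst that happens.

## 2 Preliminaries

Let $f:X\to\{0,1\}$ be the target and $S$ a finite sample. We write $\log$ for the binary logarithm.

**Definition 2.1.** A *pseudo-entropy* is a concave function $G:[0,1]\to[0,1]$ with $G(0)=G(1)=0$ and $G(q)\ge\min(q,1-q)$.

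We call the square-root entropy $G_0(q)=2\sqrt{q(1-q)}$, the Shannon entropy and the Gini index the *standard criteria*. For these, $-G''(q)$ is a positive multiple of $(q(1-q))^{-\nu}$, with $\nu=3/2,\,1,\,0$ respectively.

Let $D$ be a distribution with $q=\Pr_D[f=1]\in(0,1)$, and let $h:X\to\{1,\dots,K\}$ be a branching function. Put
$$x_i=\Pr_D[h=i\mid f=1],\qquad y_i=\Pr_D[h=i\mid f=0].$$
The *share* of branch $i$ and the (relative) *gain* of $h$ are
$$z_i=\frac{\Pr_D[h=i]\;G(\Pr_D[f=1\mid h=i])}{G(q)},\qquad g=1-\sum_i z_i\in[0,1].$$
An empty branch has share 0. For $G_0$ we have $z_i=\sqrt{x_iy_i}$.

**Definition 2.2.** A set $H$ of branching functions is *$\gamma$-weak for $G$* if, for every distribution over a sample that gives positive probability to both labels, some $h\in H$ has gain at least $\gamma$.

This is the weak hypothesis assumption of [3]. We write $H_j$ for the functions in $H$ with at most $j$ branches.

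A *merging* of $h$ partitions its branches into at least two nonempty *cells* and outputs the cell. The set $H$ is *closed under merging* if it contains every merging of its members.

**Definition 2.3.** Let $0<\gamma<1$ and $k\in\{2,3,\dots,\infty\}$. A *$(\gamma,k)$-instance* is a triple $(f,S,H)$ such that $H$ is closed under merging, its members have at most $k$ branches, and it is $\gamma$-weak for $G_0$.

Throughout, $\kappa=\min\{k,\ln(1/\gamma)\}$. Asymptotic notation refers to $\kappa\to\infty$ and is uniform in all other parameters, including $s$.

A tree $T$ has $|T|$ leaves, each labeled by its majority class, and its training error is $\hat\epsilon(T)$. Suppose that a fraction $p_\ell$ of $S$ reaches a leaf $\ell$, and that a fraction $q_\ell$ of these examples is positive. The *weight* of $\ell$ is $W_\ell=p_\ell G(q_\ell)$. Then $\hat\epsilon(T)\le\sum_\ell W_\ell$. Shares and gains at a node refer to the uniform distribution on the examples that reach it, so expanding $\ell$ creates leaves of weights $z_iW_\ell$.

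## 3 Algorithm (binary case)

The algorithm **BIN-TOPDOWN** starts from a single leaf. It repeatedly expands a leaf of maximum weight with a function in $H_2$ of maximum gain. It stops when there are $s$ leaves or all weights are zero.

For its upper bound we use the following result, stated in our notation.

**Theorem 3.1 (Pensia, Jog and Loh [8, Corollary 3.4]).** *Let $G=G_0$. A $K$-way function with gain $g>0$ has a two-cell merging with gain at least*
$$\frac{g}{1800\max\{1,\ \tfrac12\min\{K,\log(2/g)\}\}}.$$

Hence in a $(\gamma,k)$-instance, $H_2$ is $\Omega(\gamma/\kappa)$-weak for $G_0$.

## 4 Algorithm (multi-way case)

As in [3], a $K$-way function is *acceptable* for $T$ and $s$ if $K=2$ or $K\le s/|T|$. Figure 1 gives the algorithm for a positive non-decreasing trade-off curve $\rho$. Here $K_h$ is the number of branches of $h$.

```
TOPDOWN_{G,H,ρ}(S, s)
begin
  T ← a single leaf;
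  while |T| < s and some leaf has positive weight do
    ℓ ← a leaf of maximum weight;
    h ← an acceptable function maximizing (gain of h at ℓ)/ρ(K_h);
    expand ℓ with h;
  end-while
  output T;
end.
```

Figure 1: The top-down algorithm with trade-off curve $\rho$

We consider two curves:
$$\rho_M(K)=\lceil\log K\rceil\ln2,\qquad \rho_*(K)=\ln\min\{K,\ 150(K\ln K)^{1/3}\}.$$
The first gives **MULTI-TOPDOWN** of [3]. We call the algorithm given by the second **CUBE-TOPDOWN**. Neither needs to know $\gamma$. Both curves satisfy $\rho(2)=\ln2$ and $\rho(K)\ge\frac13\ln K$.

Our main lower bound applies to the following class of trees.

**Definition 4.1.** A tree over $H$ is *gain-maximal* if the following holds at every internal node reached by both labels. For some standard criterion, no function in $H$ with at most as many branches as the one used has a larger gain.

With a standard criterion, Figure 1 produces a gain-maximal tree for every curve $\rho$. Replacing subtrees by leaves preserves gain-maximality.

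## 5 Analysis

We first state the lower bounds on the error.

**Theorem 5.1.** *Let $\kappa$ be sufficiently large and let $s\ge2$. In each of the following cases there is a $(\gamma,k)$-instance on which*
$$\hat\epsilon(T)\ \ge\ \tfrac13\,s^{-\beta}\exp\bigl(-2\sqrt{\beta\ln s}\bigr).\tag{1}$$

1. *$T$ is any gain-maximal tree with at most $s$ leaves, and $\beta=(3+o(1))\gamma/\ln\kappa$. One instance serves for all such trees.*
2. *$T$ is the output of **MULTI-TOPDOWN** with a standard criterion, and $\beta=(1+o(1))\gamma/\ln\kappa$.*
3. *$T$ is the output of **BIN-TOPDOWN** with a standard criterion, and $\beta=O(\gamma/\kappa)$.*

The learner may use any standard criterion here, but the advantage is always measured with $G_0$. When the learner also uses $G_0$, all three exponents are attained.

**Theorem 5.2.** *Let $\kappa$ be sufficiently large and let $G=G_0$. On every $(\gamma,k)$-instance and for every $s\ge2$, the output satisfies $\hat\epsilon(T)\le e^7s^{-\beta}$, where*

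1. *$\beta=(3-o(1))\gamma/\ln\kappa$ for **CUBE-TOPDOWN**;*
2. *$\beta=(1-o(1))\gamma/\ln\kappa$ for **MULTI-TOPDOWN**;*
3. *$\beta=\Omega(\gamma/\kappa)$ for **BIN-TOPDOWN**.*

*Part 2 remains true if $G_0$ is replaced by any pseudo-entropy, both in the algorithm and in Definition 2.3.*

### 5.1 Analysis of the hard instances

A *channel* is a finite alphabet in which each letter $a$ has a rational mass $w_a>0$ and a rational bias $b_a\in(-1,1)$. The masses sum to 1, and some bias is nonzero. We require symmetry: some involution of the alphabet preserves masses and negates biases. Define
$$P(a)=w_a(1+b_a),\quad Q(a)=w_a(1-b_a),\quad Z=\sum_a\sqrt{P(a)Q(a)},\quad \mu(a)=\frac{\sqrt{P(a)Q(a)}}{Z}.$$
Then $P$, $Q$ and $\mu$ are probability distributions. For a nonempty set $A$ of letters, let $w_A$ be its total mass and $b_A$ its mass-weighted mean bias.

We use two channels.

**The ladder.** Let $m=\lfloor\kappa/8\rfloor$, and choose a rational $u$ with $\gamma\le mu\le(1+1/m)\gamma$. For each $j=m+1,\dots,2m$ there are two letters, called *rungs*, of mass $u4^j$ and biases $\pm2^{-j}$. Since $\gamma\le e^{-\kappa}$, their total mass $R$ satisfies
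$$R\le3u\,16^m\le e^{-\kappa/2}.$$
The remaining mass is divided equally among $F$ *central letters*, with biases $(2i-F-1)\delta$ for $i=1,\dots,F$. Here $\delta>0$ is rational and
$$F=1\ \text{ or }\ F=\lfloor\kappa^{1/3}/\ln\kappa\rfloor,\qquad 200\,uF\le\delta^2\le201\,uF.$$
The largest central bias $c=(F-1)\delta$ satisfies $c^2\le201uF^3=O(\gamma/\ln^3\kappa)$. There are $2m+F\le k$ letters. Each rung has $w_ab_a^2=u$, and $1-Z=\sum_aw_a(1-\sqrt{1-b_a^2})$. Therefore
$$\gamma\le1-Z\le(1+o(1))\gamma.\tag{2}$$

Spreading information equally over many scales, as the rungs do, is the idea of the quantization lower bounds in [1, 8]. The central letters serve a different purpose. They carry almost all the mass and almost none of the gain, but a gain-maximal split will have to separate them all.

**The coin.** This channel has two letters of mass $1/2$ and biases $\pm\sigma$. We will always take $\sigma^2\le\gamma$, so all biases in both channels lie in $[-2^{-m},2^{-m}]$.

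**The instance.** Let $n$ be a multiple of the denominators of all $P(a)$ and $Q(a)$. An example is a pair of strings of length $n$, one over each alphabet. It is positive if in both strings every letter $a$ occurs exactly $nP(a)$ times. It is negative if every letter occurs exactly $nQ(a)$ times. Both $X$ and $S$ consist of all these examples. By symmetry the two classes have the same size. The set $H$ consists of the $2n$ coordinates and all their mergings.

**Lemma 5.3.** *This is a $(\gamma,k)$-instance.*

*Proof.* Take any distribution on $X$ with both labels. Let $P_i$ and $Q_i$ be the laws of the $i$th ladder coordinate given $f=1$ and $f=0$. Since the letter counts are fixed, their averages over $i$ are $P$ and $Q$. By concavity of $\sqrt{xy}$, some $i$ has $\sum_a\sqrt{P_i(a)Q_i(a)}\le Z$. By (2), this coordinate has $G_0$-gain at least $\gamma$. □

In the *ideal model* the label is uniform, and the coordinates are independent given the label, with laws $P$ for label 1 and $Q$ for label 0. A node is *live* if it has positive ideal probability. It then has positive ideal probability under each label. A coordinate is *fresh* at a node if no proper ancestor tests it.

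In the sample, given the label, any $s$ coordinates are obtained by sampling without replacement. Their joint law tends to the ideal law as $n\to\infty$. Up to renaming coordinates, the number of possible paths and candidate splits in trees with at most $s$ leaves is bounded independently of $n$. We can therefore fix $n>s$ so large that the following hold in all such trees.

- **(I)** Under each label, the probability of a node is at least $2/3$ of its ideal probability.
- **(II)** At a live node and for each standard criterion, every strict inequality between two ideal gains also holds in the sample. The same is true for gains divided by $\rho_M$.

By (I), both labels reach every live node. Since $n>s$, a fresh coin is always available.

**Lemma 5.4.** *Fix a live node and a standard criterion. Up to a common positive factor, the ideal gain of a merging of a fresh coordinate is*
$$\Phi=\sum_{\text{cells }A}w_A\,\omega(b_A),$$
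*where $\omega(0)=\omega'(0)=0$ and $\omega''=1+o(1)$ on $[-2^{-m},2^{-m}]$, uniformly over nodes. A $K$-cell merging of a fresh ladder satisfies*
$$\Phi\le3uK+c^2\qquad\text{and}\qquad\Phi\le(1+o(1))\gamma.\tag{3}$$

*Proof.* Let $q$ be the ideal frequency of positive examples at the node. Put $r=1+(2q-1)b$ and $\Gamma(b)=r\,G(q(1+b)/r)$. The share of a cell $A$ is $w_A\Gamma(b_A)/G(q)$. Differentiation gives
$$\Gamma''(b)=\frac{4q^2(1-q)^2}{r^3}\,G''\!\left(\frac{q(1+b)}{r}\right)=\Gamma''(0)\,(1-b^2)^{-\nu}r^{2\nu-3}.$$
Set $\omega(b)=(\Gamma(b)-\Gamma(0)-\Gamma'(0)b)/\Gamma''(0)$. Since $|r-1|\le|b|$, this function has the stated properties. Since $\sum_Aw_Ab_A=0$, the gain is $|\Gamma''(0)|\Phi/G(q)$.

For large $\kappa$ we have $1/2\le\omega''\le2$, and so $b^2/4\le\omega(b)\le b^2$. By convexity, refining a partition does not decrease $\Phi$. Refining into single letters gives $\Phi\le(1+o(1))mu+c^2$, which is the second bound in (3).

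For any set of distinct integers $j$ we have $(\sum2^j)^2\le3\sum4^j$. Thus a set $A$ of rungs of one sign satisfies $w_Ab_A^2\le3u$. The same holds for mixed signs: deleting the sign with the smaller total $\sum w_a|b_a|$ increases $|w_Ab_A|$ and decreases $w_A$. Now refine each cell into its set of rungs and its individual central letters. The former contribute at most $3uK$ in total, and the latter at most $c^2$. □

The next lemma turns small cells into a large error. It allows a coordinate to be tested repeatedly. The proof uses the standard change of measure to the geometric mean of two distributions.

**Lemma 5.5.** *Let $|T|\le s$ and $\beta>0$. Suppose that whenever a live node tests a fresh coordinate, every cell $A$ of the test satisfies $\mu(A)^\beta\le Z$ in the channel of that coordinate. Then (1) holds.*

*Proof.* Index $P,Q,Z,\mu$ by coordinates. Draw $\xi$ with independent coordinates $\xi_i\sim\mu_i$ and follow the tests of $T$. Let $\ell$ be the leaf reached and $I$ the set of coordinates tested on the way.

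The leaf is described by conditions $\xi_i\in A_i$ for $i\in I$, and $A_i$ lies in a cell of the first test of $i$. Hence
$$U:=\sum_{i\in I}\ln\frac1{Z_i}\ \le\ \beta\ln\frac1{\prod_{i\in I}\mu_i(A_i)}.$$
The product is the probability of $\ell$. The entropy of $\ell$ is at most $\ln s$, so $\mathbb EU\le\beta\ln s$.

Put $\varphi_i=\frac12\ln(P_i(\xi_i)/Q_i(\xi_i))$ and $V=\sum_{i\in I}\varphi_i$. Symmetry gives $\mathbb E\varphi_i=0$. Since $Z_i\ge1/2$,
$$\mathbb E\varphi_i^2\le2(\mathbb E\cosh\varphi_i-1)=2(1/Z_i-1)\le4\ln(1/Z_i).$$
Reveal the whole letter $\xi_i$ when coordinate $i$ is first tested. It is independent of everything revealed before, so $V$ is a sum of martingale differences. Therefore $\mathbb EV^2\le4\,\mathbb EU$.

Let $\bar P$ and $\bar Q$ be the ideal laws given the two labels. Subdividing each leaf according to $(\xi_i)_{i\in I}$ cannot increase the sum of $\min(\bar P,\bar Q)$. A resulting piece has $\bar P$- and $\bar Q$-probabilities $e^{-U\pm V}\prod_{i\in I}\mu_i(\xi_i)$. By Jensen's inequality,
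$$\sum_\ell\min(\bar P(\ell),\bar Q(\ell))\ \ge\ \mathbb Ee^{-U-|V|}\ \ge\ \exp\bigl(-\beta\ln s-2\sqrt{\beta\ln s}\bigr).$$
The classes have equal size, so by (I) the training error is at least $\frac12\cdot\frac23$ times this sum. □

For the coin, the condition of Lemma 5.5 holds as soon as $\beta$ is at least
$$\log\frac1{\sqrt{1-\sigma^2}}=(1+o(1))\frac{\sigma^2}{2\ln2}.\tag{4}$$

**Proof for Theorem 5.1**

*Part 1.* Take $F=\lfloor\kappa^{1/3}/\ln\kappa\rfloor$ and $\gamma/\ln^2\kappa\le\sigma^2\le2\gamma/\ln^2\kappa$. Suppose that a live node of a gain-maximal tree uses a $K$-cell merging of a fresh ladder. Let $\Phi$ be its value under a criterion for which it is maximal. We claim that no cell contains two central letters.

By (II), $\Phi$ is at least the value of a fresh coin. So $\Phi\ge\sigma^2/4\ge2c^2$ for large $\kappa$, and (3) gives
$$\Phi\le6uK.$$
In particular $K\ge\sigma^2/(24u)\ge3$.

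Suppose that a cell $A$ contains two central letters. Their biases differ by at least $2\delta$, so one of them, say $a$, has $|b_a-b_A|\ge\delta$. Make $a$ a cell of its own. Apply
$$\omega(b)\ge\omega(b_A)+\omega'(b_A)(b-b_A)+(b-b_A)^2/4$$
to $\{a\}$ and to $A\setminus\{a\}$. The linear terms cancel, so $\Phi$ increases by at least
$$w_a\delta^2/4\ \ge\ \delta^2/(8F)\ \ge\ 25u.$$
Next, among the $K-1$ original cells other than $A$, merge the two with the smallest terms in $\Phi$. All terms are nonnegative, so the loss is at most
$$\frac{2\Phi}{K-1}\le\frac{12uK}{K-1}\le18u.$$
We have obtained a $K$-cell merging with a strictly larger ideal gain. By (II) this contradicts gain-maximality, and the claim follows.

Every cell therefore has $\mu(A)\le(1/F+R)/Z\le2/F$. By (2), the ladder satisfies the condition of Lemma 5.5 with
$$\beta=\frac{\ln(1/Z)}{\ln(F/2)}=(3+o(1))\frac{\gamma}{\ln\kappa}.$$
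This exceeds (4), so Lemma 5.5 applies.

*Part 2.* Take $F=1$, so that $c=0$. Consider a $K$-cell merging of a fresh ladder. If $K\le\kappa/\ln^2\kappa$, then (3) gives $\Phi=O(\gamma/\ln^2\kappa)$. Otherwise $\lceil\log K\rceil\ge(1-o(1))\log\kappa$ and $\Phi\le(1+o(1))\gamma$. In both cases
$$\Phi/\lceil\log K\rceil\le(1+o(1))\gamma/\log\kappa,$$
uniformly over nodes. A fresh coin has value $(1+o(1))\sigma^2/2$. We can thus choose $\sigma$ with $\sigma^2/2=(1+o(1))\gamma/\log\kappa$ so that the coin always scores strictly higher. The coin is always acceptable, so by (II) no live node tests a fresh ladder. Lemma 5.5 applies with $\beta$ given by (4), which is $(1+o(1))\gamma/\ln\kappa$.

*Part 3.* Take $F=1$ and $25u\le\sigma^2\le26u$. A two-cell merging of a fresh ladder has $\Phi\le6u<\sigma^2/4$. Again no live node tests a fresh ladder, and (4) is $O(u)=O(\gamma/\kappa)$. □

### 5.2 Analysis of the trade-off curves

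We measure how widely a split spreads the weight by its *effective number of branches*
$$B=\Bigl(\sum_i\sqrt{z_i}\Bigr)^2.$$
By the Cauchy–Schwarz inequality, $B\le K$. The following Kraft-type argument takes the place of the weight distribution problem of [3]. It charges a split for $B$ instead of $K$.

**Lemma 5.6.** *Let $\theta>0$ and $\alpha=\theta/(1+2\theta)$. Suppose that each of the first $t\ge1$ expansions is made at a leaf of maximum weight and satisfies $g\ge\theta\ln\max\{2,B\}$. From then on, $\hat\epsilon(T)\le2t^{-\alpha}$.*

*Proof.* Since $(1-2\alpha)\theta=\alpha$, Hölder's inequality gives
$$\sum_iz_i^{1-\alpha}\le(1-g)^{1-2\alpha}B^\alpha\le e^{-(1-2\alpha)g}B^\alpha\le1.$$
Hence $\sum_\ell W_\ell^{1-\alpha}\le1$ after $t$ expansions.

Let $\tau$ be the weight of the $t$th expanded leaf. The maximum weight never increases, so each of the $t$ expansions removed at least $\tau\theta\ln2$ of the total weight. Thus $\tau\le1/(t\theta\ln2)$. All remaining leaves have weight at most $\tau$, and so
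$$\sum_\ell W_\ell\le\tau^\alpha\le(\theta\ln2)^{-\alpha}t^{-\alpha}.$$
As $\theta\ln2\le1$, we have $(\theta\ln2)^{-\alpha}\le(\theta\ln2)^{-\theta}\le e^{1/(e\ln2)}<2$. Later expansions do not increase the total weight. □

The next lemma is the source of the factor 3. It is related to the result of Kartowsky and Tal [4] that a binary-input channel with $K$ outputs has two outputs whose merging loses $O(K^{-3})$ mutual information. We need the loss to be relative to the gain, and our conclusion bounds $B$ rather than $K$.

**Lemma 5.7.** *Let $G=G_0$ and $\lambda>0$. Suppose that a split has gain $g>0$, and that merging any two of its branches lowers the gain by at least $\lambda g$. Then $B\le40\bigl(1+(6/\lambda)^{1/3}\bigr)$.*

*Proof.* For $z_i>0$ write $x_i=z_ie^{\varphi_i}$ and $y_i=z_ie^{-\varphi_i}$. Then
$$g=\sum_i\Bigl(\frac{x_i+y_i}2-z_i\Bigr)\ge\sum_{i:\,z_i>0}z_i(\cosh\varphi_i-1).$$
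Merging two branches with shares $z,z'$, whose values of $\varphi$ differ by $\Delta$, lowers the gain by
$$\sqrt{(z+z')^2+2zz'(\cosh\Delta-1)}-(z+z')\ \le\ z(\cosh\Delta-1).$$

Fix $\zeta>0$, and suppose that $N\ge1$ branches have $z_i\in(\zeta,2\zeta]$ and $\varphi_i\ge0$. Define $\Delta_0>0$ by $2\zeta(\cosh\Delta_0-1)=\lambda g$. By assumption the values $\varphi_i$ of these branches are at least $\Delta_0$ apart. In increasing order they are at least $0,\Delta_0,\dots,(N-1)\Delta_0$. The power series of $\cosh$ shows that $\cosh(j\Delta_0)-1\ge j^2(\cosh\Delta_0-1)$. Therefore
$$g\ \ge\ \frac{\lambda g}2\sum_{j=0}^{N-1}j^2\ \ge\ \frac{\lambda g\,(N-1)^3}6.$$
The same argument applies to $\varphi_i<0$. So each interval $(\zeta,2\zeta]$ contains at most $M=2(1+(6/\lambda)^{1/3})$ shares.

Shares above $1/M$ contribute at most $\sqrt M\sum_iz_i\le\sqrt M$ to $\sum_i\sqrt{z_i}$. The others contribute at most
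$$\sum_{j\ge0}M\sqrt{2^{-j}/M}=(2+\sqrt2)\sqrt M.$$
Hence $B\le(3+\sqrt2)^2M\le20M$. □

**Lemma 5.8.** *Let $H$ be closed under merging, and let $H_j$ be $\gamma'$-weak for $G$, where $j\ge2$ and $0<\gamma'\le1$. Suppose that $\rho=\rho_M$, or that $\rho=\rho_*$ and $G=G_0$. Put $\theta=\gamma'/\rho(j)$. Then the output of Figure 1 satisfies*
$$\hat\epsilon(T)\le e^7s^{-\theta/(1+2\theta)}.$$

*Proof.* Consider the expansions made while $|T|\le s/j$. All of $H_j$ is then acceptable, so the selected function satisfies $g\ge\theta\rho(K)\ge\theta\ln2$.

We claim that it also satisfies $B\le e^{\rho(K)}$. For $\rho_M$, and for $K=2$, this follows from $B\le K$. Let $\rho=\rho_*$ and $K\ge3$. Merging two branches gives another acceptable function, whose gain must be at most $g\,\rho_*(K-1)/\rho_*(K)$. We have
$$\rho_*(K)-\rho_*(K-1)\ge\tfrac13\ln\tfrac K{K-1}\ge\tfrac1{3K},\qquad\rho_*(K)\le\ln K.$$
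So Lemma 5.7 applies with $\lambda=1/(3K\ln K)$, and
$$B\le40\bigl(1+(18K\ln K)^{1/3}\bigr)\le150(K\ln K)^{1/3}.$$
Together with $B\le K$, this proves the claim. Thus these expansions satisfy the hypothesis of Lemma 5.6.

It remains to count them. Since $\rho(j)$ and $\rho(K)$ are at most $1/\theta$, both $j$ and every selected $K$ are at most $e^{3/\theta}$. If $s<j$, the asserted bound exceeds 1. If the algorithm stops with zero weight, there is nothing to prove. Otherwise there are $t\ge1$ such expansions, and after them $s/j<|T|\le te^{3/\theta}$. Hence $t\ge se^{-6/\theta}$, and Lemma 5.6 gives $\hat\epsilon(T)\le2e^6s^{-\theta/(1+2\theta)}$. □

The lemma holds for all $j$ at once. For $j=2$ it shows that, on sets closed under merging, **CUBE-TOPDOWN** with $G_0$ also has exponent at least $\gamma'/(\ln2+2\gamma')$, where $\gamma'$ is the advantage of the binary functions.

Our last lemma adapts the bucketing argument of [1] (see also [8, 5]) to arbitrary pseudo-entropies.

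**Lemma 5.9.** *Let $H$ be closed under merging and $\gamma$-weak for a pseudo-entropy $G$. Let $0<\varepsilon<1/2$ and $J=\lceil\varepsilon^{-1}\ln(2/(\varepsilon\gamma))\rceil$. Then $H_{2J+1}$ is $(1-2\varepsilon)\gamma$-weak for $G$.*

*Proof.* Fix a distribution and a function with gain $g\ge\gamma$. Its shares are $z_i=\psi(x_i,y_i)$, where $\psi$ is nonnegative, concave and homogeneous of degree one, and $\psi(1,1)=1$. A supporting plane at $(1,1)$ gives $p\in[0,1]$ such that
$$d(x,y):=px+(1-p)y-\psi(x,y)\ge0.$$
The gain is $\sum_id(x_i,y_i)$, and the same formula holds for every merging. The functions $d(1,\cdot)$ and $d(\cdot,1)$ are convex, nonnegative and zero at 1. So they are non-increasing on $[0,1]$.

Give branch $i$ the score $v_i=d(x_i,y_i)/\max(x_i,y_i)\in[0,1]$, and give empty branches the score 0. Put all branches with $v_i\le e^{-\varepsilon J}$ into one cell. They contributed at most $2e^{-\varepsilon J}\le\varepsilon g$ to the gain. Group the other branches according to whether $x_i>y_i$ or $x_i<y_i$, and according to the index $j\in\{1,\dots,J\}$ with $e^{-\varepsilon j}<v_i\le e^{-\varepsilon(j-1)}$.

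Consider a group with $x_i>y_i$ and totals $(x,y)$. The ratio $y/x$ is at most the largest $y_i/x_i$ in the group. Therefore
$$d(x,y)=x\,d(1,y/x)\ \ge\ x\min_iv_i\ \ge\ e^{-\varepsilon}\sum_id(x_i,y_i),$$
where $i$ ranges over the group. The other side is symmetric. The merging has at most $2J+1$ cells and gain at least $e^{-\varepsilon}(1-\varepsilon)g\ge(1-2\varepsilon)\gamma$. □

**Proof for Theorem 5.2**

If $k\le\ln(1/\gamma)$, take $j=k=\kappa$ and $\gamma'=\gamma$. Otherwise apply Lemma 5.9 with $\varepsilon=1/\ln\kappa$, which gives $j=\Theta(\kappa\ln\kappa)$ and $\gamma'=(1-o(1))\gamma$. In both cases $H_j$ is $\gamma'$-weak, and
$$\rho_*(j)=(\tfrac13+o(1))\ln\kappa,\qquad\rho_M(j)=(1+o(1))\ln\kappa.$$
Since $\theta=o(1)$, Lemma 5.8 gives parts 1 and 2. The argument for $\rho_M$ holds for every pseudo-entropy. For part 3, apply Lemma 5.8 to the set $H_2$ with $j=2$ and $\rho=\rho_M$, using the advantage given by Theorem 3.1. □

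**Remark 5.10.** Gain-maximality cannot be dropped from part 1 of Theorem 5.1. On that instance, always expand a leaf of maximum weight with a fresh ladder whose central letters are merged into one cell. In the ideal model this split has $G_0$-gain at least $\gamma$ and $B\le(1+\sqrt{2mR})^2<2$. For large $n$, Lemma 5.6 therefore applies with $\theta=\gamma$. For $s>2m$ we get a tree with at most $s$ leaves and
$$\hat\epsilon(T)\le2\left\lfloor\frac{s-1}{2m}\right\rfloor^{-\gamma/(1+2\gamma)}.$$
On this instance, giving up a vanishing fraction of the gain improves the exponent by a factor $\Omega(\ln\kappa)$.
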